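# Minimax Optimal Primal-Dual Method for Non-stationary CMDPs against Long-Run Benchmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning (RL) in episodic constrained Markov decision processes (CMDPs) whose rewards, utilities and transitions drift by a known total amount $B$ over $M$ episodes. Existing dynamic regret bounds let the learner meet its constraints in the long run, but compare it only with policies that meet them in every episode. Such policies can forfeit a constant fraction of the reward. We determine the cost of removing this restriction. A single efficient algorithm competes with *every* policy sequence $\nu$. Its regret is $\widetilde O(B^{1/3}M^{2/3}+\sigma(\nu)/\gamma)$ and its violation is $\widetilde O(B^{1/3}M^{2/3})$, where $\sigma(\nu)$ is the square variation of the comparator's own constraint violation and $\gamma$ is an unknown feasibility margin. Against comparators whose violation on any interval is at most $Q$, the same algorithm attains the minimax rate, which we show to be $\widetilde\Theta(B^{1/3}M^{2/3}+\min\{(BMQ^2)^{1/3},\sqrt{MQ}\})$. For $B\gtrsim\sqrt M\log M$, we also characterize the minimax rate of every benchmark class that is closed under shrinking and restriction to intervals. The algorithm rests on a closed-form dual update whose multipliers have logarithmic quadratic variation on all dyadic time scales.

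## 1 Introduction

In safe RL, an agent must collect reward in an unknown environment while keeping certain utilities above prescribed levels. The usual model is the CMDP (Altman 1999). Ding and Lavaei (2023) initiated the theory of CMDPs in which the objective, the constraints and the dynamics all drift. Motivated by supply chains and energy systems, they call an agent safe if its shortfalls and surpluses balance in the long run.

The main benefit of long-run safety is that an agent can save when utility is cheap and spend when reward is high. The usual benchmark cannot do this, because it must be feasible in each episode separately. For example, suppose one action earns nothing and produces a surplus of $1/2$. Another creates a shortfall of $1/2$ and earns a reward that alternates between $0$ and $1$ in seasons of length $n$. The per-episode optimum earns $M/4$, while a long-run safe policy earns $M/2$. Thus an algorithm can have zero dynamic regret and still lose half of the reward.

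It is impossible to compete with all long-run safe policies at a uniform sublinear rate (Mannor, Tsitsiklis, and Yu 2009), even when the drift is small (Liu, Jiang, and Li 2022). In this work, we ask which of them a learner can compete with, and at what cost. Our contributions are as follows.

- We give one efficient algorithm with a regret bound against every policy sequence. The bound depends on the square variation $\sigma(\nu)$ of the comparator's violation, which the algorithm does not know. In the example, it earns $M/2-\widetilde O(Mn^{-1/3}+\sqrt{nM})$.
- We show that this dependence is necessary for every profile of borrowing. We then find the minimax rate jointly in the number of episodes, the drift and the comparator's backlog.
- For $B\gtrsim\sqrt M\log M$, we show that the cost of a general benchmark class is its largest expected correlation with a bounded martingale.

| Result | Comparator | Dynamic regret | Violation |
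|---|---|---|---|
| Ding and Lavaei, linear kernel | feasible in each episode | $(B+B_\star)^{1/3}M^{3/4}$ | same |
| Ding and Lavaei, tabular, known $\gamma$ | feasible in each episode | $(B+B_\star)^{1/3}M^{2/3}$ | same |
| Wei et al., linear | feasible in each episode | $B^{1/4}M^{3/4}$ | $0$ for large $M$ |
| Theorem 6 | every sequence $\nu$ | $B^{1/3}M^{2/3}+\sigma(\nu)$ | $B^{1/3}M^{2/3}$ |
| Theorem 9 (minimax) | backlog at most $Q$ | $B^{1/3}M^{2/3}+\min\{(BMQ^2)^{1/3},\sqrt{MQ}\}$ | $B^{1/3}M^{2/3}$ |
| Theorem 10 (minimax for $B\gtrsim\sqrt M\log M$) | class $\mathcal C$ | $B^{1/3}M^{2/3}+\operatorname{mw}(\mathcal C)$ | same |

*Table 1: Rates for $B\ge1$, omitting logarithms and the dependence on the dimension, horizon, number of constraints and margin. Here $B_\star$ is the path length of the per-episode optimal policies, and $\operatorname{mw}$ is the martingale width of Section 5.3.*

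### Related work

**Non-stationary CMDPs.** Ding and Lavaei (2023) require either the local variation budgets of the constraints or a known strict feasibility margin. Wei et al. (2023) give model-free algorithms and also treat unknown budgets. Both use the per-episode benchmark. Stradi et al. (2024) compare with a fixed policy that is feasible on average, under fixed transitions. Their bound contains the total distance of the rewards and costs from a stationary model, which is linear in $M$ in our example. The bound of Liu, Jiang, and Li (2022) for bandits with knapsacks has a similar term.

**Long-run benchmarks.** Liakopoulos et al. (2019) consider fixed comparators that are feasible on sliding windows. Stradi et al. (2025) consider comparators that follow a given spending plan. Balseiro, Lu, and Mirrokni (2023) analyze dual descent for online allocation with periodic and ergodic inputs.

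The closest work is Braverman et al. (2025), on adversarial bandits with one knapsack. They pay $\sqrt D$ to compete with strategies within a known earth mover's distance $D$ of pacing, and they prove a random-walk lower bound for equal windows. Our lower bounds develop that construction. The measure $\sigma$ is at most $4\sqrt D$ and can be polynomially smaller, which is what produces the rate $(BMQ^2)^{1/3}$. Braverman et al. (2026) treat a given set of experts whose spending is close to a plan in Kolmogorov distance.

**Techniques.** With one account and no ceiling, our dual update is the batch market maker of Canidio and Fritsch (2023). The idea that trading can bound the roughness of a price path appears in Vovk (2011). Choosing forecasts against a fixed betting strategy is the idea of defensive forecasting (Vovk, Takemura, and Shafer 2005). Our growing ceiling plays the role of the exponential potential of Sinha and Vaze (2024). The primal step uses layered regression (Auer 2002), whose robustness to misspecification was shown by Takemura et al. (2021). The minimax exchange behind Theorem 10 follows Abernethy et al. (2009).

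## 2 Preliminaries

For $v\in\mathbb R^k$, let $|v|_+=\max\{0,v_1,\dots,v_k\}$. Vector inequalities are entrywise. We assume $M\ge2$ and set $J=\lceil\log_2M\rceil$. The notation $\widetilde O$ hides logarithmic factors.

**Model.** Each episode $m\in[M]$ starts at a fixed state $x_1$ and lasts $H$ steps. The action set is finite. The transitions $\mathbb P_h^m$, rewards $r_h^m\in[0,1]$ and utilities $g_{i,h}^m\in[0,1]$, $i\in[k]$, are fixed in advance and unknown. The threshold $b_m\in[0,H]^k$ is known. The agent observes its trajectory and the rewards and utilities along it.

A policy is a Markov policy or a finite mixture of Markov policies. Its expected total reward and utilities are $V_r^{\pi,m}$ and $V_g^{\pi,m}\in\mathbb R^k$.

**Constrained MDP.** The *deficit*, the Lagrangian and the dual function are
$$c^m(\pi)=b_m-V_g^{\pi,m},\qquad \mathcal L^m(\pi,\mu)=V_r^{\pi,m}-\langle\mu,c^m(\pi)\rangle,\qquad \mathcal D^m(\mu)=\sup_\pi\mathcal L^m(\pi,\mu).$$

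**Performance metrics.** Let $\pi^m$ be the agent's policy in episode $m$. For any policy sequence $\nu=(\nu^1,\dots,\nu^M)$, define
$$\operatorname{DR}(\nu)=\sum_{m=1}^M\big(V_r^{\nu^m,m}-V_r^{\pi^m,m}\big),\qquad \operatorname{CV}(t)=\Big|\sum_{m=1}^tc^m(\pi^m)\Big|_+ .$$
Ding and Lavaei study the case where $k=1$, $t=M$ and $\nu$ is the per-episode optimum.

For a sequence $c^1,\dots,c^M\in\mathbb R^k$ and an interval $I\subseteq[M]$, write $c(I)=\sum_{m\in I}c^m$. The *backlog* and the *square variation* of $c$ are
$$Q(c)=\max_I|c(I)|_+,\qquad \sigma(c)=\max_{\text{disjoint intervals }I_1,I_2,\dots}\Big(\sum_n|c(I_n)|_+^2\Big)^{1/2}.$$
For a policy sequence, we apply these to $c(\nu)=(c^m(\nu^m))_m$ and write $Q(\nu)$ and $\sigma(\nu)$. The backlog is the storage capacity that $\nu$ needs to cover its shortfalls. The functional $\sigma$ is monotone, positively homogeneous and subadditive. It vanishes exactly when $\nu$ is feasible in every episode.

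**Lemma 1.**

1. $Q(\nu)\le\sigma(\nu)\le\sqrt{HMQ(\nu)}$.
2. Suppose $[M]$ is partitioned into intervals $C$ with $c(C)\le0$. Then $\sigma(c)^2\le2\sum_Cq_C^2$, where $q_C=\sum_{m\in C}|c^m|_+$.
3. Suppose $k=1$, $c^m\le Z_m-Z_{m-1}\in[-1,1]$ and $\sum_{m=0}^M|Z_m|\le D$. Then $\sigma(c)\le4\sqrt D$.

Part 3 covers the earth mover's benchmark, and the gap can be large. A comparator that borrows $Q$ evenly over the first half and repays it evenly over the second has $\sigma=Q$, while $\sqrt D\asymp\sqrt{QM}$.

**Linear function approximation.** We use the model of Ding and Lavaei, which includes tabular CMDPs with $d=|\mathcal S|^2|\mathcal A|$. Write $g_0=r$.

**Assumption 2 (Linear kernel CMDP).** There are known features $\psi,\varphi$ with values in $\mathbb R^d$ such that
$$\mathbb P_h^m(x'|x,a)=\langle\psi(x,a,x'),\theta_h^m\rangle,\qquad g_{i,h}^m(x,a)=\langle\varphi(x,a),\theta_{i,h}^m\rangle\quad(0\le i\le k).$$
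All parameters have norm at most $\sqrt d$, and $\|\varphi\|_2\le1$. For every $V$ with values in $[0,H]$, $\|\int\psi(x,a,x')V(x')dx'\|_2\le\sqrt dH$.

**Variation budget.** As in their work, the agent knows an upper bound $B$ on
$$B_\Delta=\sum_{m=2}^M\sum_{h=1}^H\Big(\|\theta_h^m-\theta_h^{m-1}\|_2+\sum_{i=0}^k\|\theta_{i,h}^m-\theta_{i,h}^{m-1}\|_2\Big).$$
We write $B_I$ for the part of this sum with $m-1,m\in I$. The agent does not know these local budgets.

## 3 Assumption on the time-varying constraints

Feasibility, too, is needed only in the long run.

**Assumption 3 (Long-run feasibility).** There are $\gamma\ge0$, $\bar\sigma\ge0$ and a policy sequence $\bar\nu$ such that $\bar c^m=c^m(\bar\nu^m)+\gamma\mathbf 1$ satisfies $\sigma(\bar c)\le\bar\sigma$.

If every episode is feasible, this holds with $\gamma=\bar\sigma=0$. If every episode is strictly feasible with margin $\gamma$, it holds with that $\gamma$ and $\bar\sigma=0$. It therefore follows from either condition of Ding and Lavaei. When $\bar\sigma>0$, individual episodes may be infeasible. The agent never needs to know $\gamma$.

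## 4 Safe exploration against long-run benchmarks

Our algorithm is called Multi-scale Rebalancing Optimistic Primal-Dual (MROPD). In episode $m$, it does the following.

1. Pass the multiplier $\mu^m\in\mathbb R_+^k$ to the primal step and run the resulting policy $\pi^m$.
2. Record the observed deficit $\hat c^m=b_m-\sum_hg_h^m(x_h^m,a_h^m)\in[-H,H]^k$.
3. For each constraint $i$, pass $\hat c_i^m$ to a separate copy of the dual update, which returns $\mu_i^{m+1}$.

### 4.1 High-level idea

Every comparator satisfies
$$V_r^{\nu^m,m}\le\mathcal D^m(\mu^m)+\langle\mu^m,c^m(\nu^m)\rangle .$$
The usual analysis discards the last term, which is nonpositive for a feasible policy. For a general comparator, its sum is large when the comparator borrows at high multipliers and repays at low ones. A small dual step size slows the oscillation of the multiplier, but it also slows the response to violations.

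We instead treat the multiplier as the price at which fictitious accounts exchange utility for reward. Account $j$ rebalances its holdings every $2^j$ episodes. Any oscillation on that time scale multiplies the product of its two holdings by a factor larger than one. The holdings stay polynomially bounded, so the total squared oscillation on each scale is logarithmic.

### 4.2 Dual update

The update has one parameter $\ell\ge H$. Set $\mu_0=H/(k\ell)$. We describe one copy and drop the index $i$.

Initialize the multiplier and a ceiling by $\mu^1=\chi^1=\mu_0$. For $j=0,\dots,J$, account $j$ starts with utility $G_j=H/(J+1)$ and reward $R_j=\mu_0G_j$.

Account $j$ is *active* in episode $m$ if $2^j$ divides $m$. Let $R$ and $G$ be the total holdings of the active accounts. Given the input $u^m\in[-H,H]$, compute
$$Z=\max\Big\{G-2u^m,\frac R{\chi^m}\Big\},\quad s^m=\frac{Z-G+2u^m}2,\quad \mu^{m+1}=\frac RZ,\quad \chi^{m+1}=\chi^m\Big(1+\frac{s^m}\ell\Big).$$
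Each active account is then rebalanced:
$$G_j\leftarrow\tfrac12\big(G_j+R_j/\mu^{m+1}\big),\qquad\text{then}\qquad R_j\leftarrow\mu^{m+1}G_j .$$
The quantity $s^m$ is the part of the deficit that the accounts do not supply at the ceiling price.

We measure movement by the metric $\rho(u,v)=|u-v|/\max\{u,v\}=1-e^{-|\ln u-\ln v|}$ on $(0,\infty)$.

**Lemma 4 (Dual step).** For every input sequence, $0<\mu^{m+1}\le\chi^m\le\chi^{m+1}$. Moreover, for all $t\le M$ and $0\le j\le J$:

- (a) $\sum_{m\le t}u^m\le H+\ell\log_2(\chi^{t+1}/\mu_0)$;
- (b) $\sum_{m\le t}\mu^{m+1}u^m\ge\ell\chi^{t+1}-2H/k$;
- (c) $\sum_{1\le n\le t/2^j}\rho\big(\mu^{(n-1)2^j+1},\mu^{n2^j+1}\big)^2\le4\ln\big((M+1)^4\chi^t/\mu_0\big)$.

### 4.3 Periodically restarted optimistic primal step

We need only one property of the primal step. For any adaptively chosen multipliers, with probability at least $1-p/2$,
$$\sum_{m=1}^M\frac{\mathcal D^m(\mu^m)-\mathcal L^m(\pi^m,\mu^m)}{1+\|\mu^m\|_1}\le E.\tag{P}$$
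Each summand lies in $[0,H]$, so we may take $E\le HM$. If each CMDP is revealed before it is played, exact planning gives $E=0$ under arbitrary drift. For unknown CMDPs, we use the restarted optimistic value iteration of Appendix C.

**Lemma 5 (Primal step).** Under Assumption 2, the method of Appendix C satisfies (P) with
$$E=\widetilde O\big(dH^{5/3}B^{1/3}M^{2/3}+dH^2\sqrt M\big).$$

## 5 Main results

### 5.1 Regret against every policy sequence

Fix $p\in(0,1)$ and define
$$\Lambda=\ln\frac{4k(M+1)^5}p,\qquad A=H\sqrt{M\Lambda},\qquad\Gamma=6(J+1)^2\sqrt{k\Lambda}.$$

**Theorem 6 (Arbitrary comparators).** Let Assumption 3 and (P) hold, and run MROPD with $\ell\ge\max\{4E+16A,\,4\Gamma\bar\sigma\}$. With probability at least $1-p$, simultaneously for all $t\le M$ and all policy sequences $\nu$,
$$\operatorname{CV}(t)\le\ell\log_2\big(8k(M+1)\big),\qquad \operatorname{DR}(\nu)\le E+2H+\frac H\gamma\Big[\Gamma\sigma(\nu)-\frac\ell2\Big]_+ .$$
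When $\gamma=0$, the last term is read as $0$ if $\Gamma\sigma(\nu)\le\ell/2$, and as $+\infty$ otherwise.

Suppose every episode is feasible, and take the smallest admissible $\ell$. By Lemma 5, the regret and violation are then $\widetilde O(dH^{5/3}B^{1/3}M^{2/3}+dH^2\sqrt M)$ against every comparator with $\sigma(\nu)\le\ell/(2\Gamma)$.

This includes the per-episode optimum, for which Ding and Lavaei obtain $\widetilde O(d^{9/8}H^{5/2}M^{3/4}(\sqrt dB+B_\star)^{1/3})$. Our bound needs neither local budgets nor strict feasibility. When $\gamma>0$, the same run also competes with all remaining comparators.

**Corollary 7.** In the setting of Theorem 6, suppose every episode is strictly feasible with margin $\gamma>0$. Each of the following holds with probability at least $1-p$.

1. *Zero violation.* Suppose $V=\ell\log_2(8k(M+1))\le\gamma M/2$, and run MROPD with all thresholds raised by $V/M$. Then $\operatorname{CV}(M)=0$, and $\operatorname{DR}(\nu)\le E+2H+H(V+2\Gamma\sigma(\nu))/\gamma$ for all $\nu$.
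2. *Seasonal environments.* Suppose $[M]$ splits into unknown intervals $C$, and each pair of a CMDP and a threshold has the same relative frequency in all of them. Then every $\nu$ with $\sum_mc^m(\nu^m)\le0$ satisfies $\operatorname{DR}(\nu)\le E+2H+\gamma^{-1}H^2\Gamma\,(2\sum_C|C|^2)^{1/2}$.

Part 2 is a guarantee against the unrestricted long-run optimum.

### 5.2 Lower bound and minimax rate

The next result shows that the root-sum-of-squares dependence is necessary however the borrowing is spread over time. It also shows that the factor $1/\gamma$ is necessary.

**Theorem 8 (Every borrowing profile).** Let $0<\eta\le\gamma\le1/2$. Let $I_1,\dots,I_N\subseteq[M]$ be disjoint intervals of even length, and let $0<q_j\le\eta|I_j|/2$. There is a random sequence of one-state, three-action CMDPs with $H=k=1$, together with a comparator $\nu$, such that:

- the constraint never changes and has margin $\gamma$, and $B_\Delta\le\eta\|q\|_1/(8\gamma\|q\|_2)$;
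- $\nu$ has zero deficit outside the intervals, and on $I_j$ its deficits sum to zero and their positive parts sum to at most $q_j$;
- $\sigma(\nu)\le\sqrt2\|q\|_2$ and $Q(\nu)\le2\|q\|_\infty$;
- every algorithm, even one shown each CMDP before playing it, satisfies
$$\mathbb E\operatorname{DR}(\nu)\ge\frac1{2\gamma}\Big(\frac{\|q\|_2}{11}-\mathbb E\operatorname{CV}(M)\Big).$$

Since the constraint is constant here, local budgets or forecasts of the constraint cannot help.

For the minimax results, fix $k\ge1$, $H\ge2$, $d\ge\max\{8,k+2\}$ and $\gamma\in(0,1/2]$, and treat them as constants. Let $\mathcal M(B)$ consist of the environments that satisfy Assumption 2 with dimension at most $d$ and horizon at most $H$, and that have a constant threshold, margin $\gamma$ in every episode, and $B_\Delta\le B$. For a set $\Pi$ of comparators, which may depend on the environment, define
$$\mathfrak R(B,\Pi)=\inf_{\text{algorithms}}\ \sup_{\mathcal M(B)}\ \max\Big\{\mathbb E\sup_{\nu\in\Pi}\operatorname{DR}(\nu),\ \mathbb E\operatorname{CV}(M)\Big\}.$$

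**Theorem 9 (Bounded backlog).** Let $\Pi_Q=\{\nu:Q(\nu)\le Q\}$. For $1\le B\le M$ and $0\le Q\le M$,
$$\mathfrak R(B,\Pi_Q)=\widetilde\Theta\Big(B^{1/3}M^{2/3}+\min\big\{(BMQ^2)^{1/3},\sqrt{MQ}\big\}\Big).$$
MROPD attains this rate for all $Q$ simultaneously. The lower bound holds even if comparators must also satisfy $\sum_mc^m(\nu^m)\le0$.

Thus a backlog of up to $\max\{\sqrt M,\,B^{2/3}M^{1/3}\}$ does not change the rate. Beyond that point, the main cost comes from not knowing the future, and it remains even if the present CMDP is revealed.

### 5.3 General benchmark classes

A *benchmark class* is a nonempty set $\mathcal C\subseteq([-H,H]^k)^M$ that is closed under two operations: multiplying by a number in $[0,1]$, and setting the terms outside an interval to zero. Its comparators are
$$\Pi(\mathcal C)=\{\nu:c(\nu)\le c\text{ for some }c\in\mathcal C\}.$$
Let $\mathcal W=\{w\in\mathbb R_+^k:\|w\|_1\le1\}$. The *martingale width* of $\mathcal C$ is
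$$\operatorname{mw}(\mathcal C)=\sup_{\mathcal W\text{-valued martingales }w}\ \mathbb E\sup_{c\in\mathcal C}\sum_{m=1}^M\langle w^m,c^m\rangle .$$

**Theorem 10 (Characterization).** Let $\mathcal C$ be a benchmark class.

1. Given a primal step with property (P), there is an algorithm with the following guarantee whenever $\Pi(\mathcal C)\neq\emptyset$. With probability at least $1-p$, both $\sup_{\nu\in\Pi(\mathcal C)}\operatorname{DR}(\nu)$ and $\max_t\operatorname{CV}(t)$ are at most $\widetilde O(E+H\sqrt{kM}+\operatorname{mw}(\mathcal C))$.
2. If $3J\sqrt{kM}\le B\le M$, then
$$\mathfrak R(B,\Pi(\mathcal C))=\widetilde\Theta\big(B^{1/3}M^{2/3}+\operatorname{mw}(\mathcal C)\big).$$

This algorithm must know $\mathcal C$, and we do not claim that it is efficient. In return, it can exploit structure that $\sigma$ ignores. For instance, let $k=1$ and let $\mathcal C$ be generated by one sequence whose partial sums lie in $[-Q,Q]$. Summation by parts and Doob's inequality give $\operatorname{mw}(\mathcal C)=O(Q)$, although $\sigma$ can be of order $\sqrt{MQ}$.

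## 6 Proof sketch

Complete proofs are in the appendix.

### Dynamic regret

Let $X$ be the sum of the final ceilings. Lemma 4(b) contributes a negative term $-\ell X$ to the regret. This absorbs the estimation errors, which are also proportional to $X$.

It remains to bound the correlation between the multipliers and the comparator's deficits. We expand the multipliers over dyadic intervals with nonnegative coefficients, and apply Cauchy–Schwarz and Lemma 4(c) on each scale. This gives $\Gamma\sigma(\nu)X$. When the multiplier exceeds $H/\gamma$, we mix $\nu$ with $\bar\nu$ in the analysis, which replaces $X$ by $\min\{X,H/\gamma\}$.

### Constraint violation

The regret against $\bar\nu$ is at least $-HM$. The negative term therefore forces $X=O(HM/\ell)$. By Lemma 4(a), the violation is at most $H$ plus $\ell$ times the logarithm of the growth of the ceiling.

## 7 Conclusion

We have determined the cost of competing with policies that are safe only in the long run in non-stationary CMDPs. One closed-form dual update adapts to every comparator and is minimax optimal for every backlog. A martingale width characterizes general benchmark classes when $B\gtrsim\sqrt M\log M$.

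Our algorithms use a known variation budget, and the minimax rates are tight only up to logarithms and for fixed $d,H,k,\gamma$. Unknown budgets, and general classes under smaller drift, are left open.

## Appendix A. Square variation and the dual update

**Proof of Lemma 1.** For part 1, the first inequality is immediate. For disjoint intervals, $\sum_n|c(I_n)|_+^2\le Q(\nu)\sum_nH|I_n|\le Q(\nu)HM$.

For part 2, an interval $I$ meets at most two members of the partition without containing them. The members that it contains contribute nonpositively. Hence $|c(I)|_+^2\le2\sum_Cq_{I\cap C}^2$. Sum over disjoint intervals and use $\sum_Iq_{I\cap C}^2\le q_C^2$.

For part 3, suppose $c(I)=a>0$ for $I=\{s+1,\dots,t\}$. Then $t-s\ge a$, and one of $|Z_s|,|Z_t|$ is at least $a/2$. Since $Z$ moves by at most $1$ per step, $\sum_{m=s}^t|Z_m|\ge a^2/8$. For disjoint intervals, each index occurs in at most two such sums. Thus $\sigma^2\le16D$. ∎

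**Proof of Lemma 4.** Account $0$ is always active. By induction, all holdings are positive, and $R_j/G_j$ is the price at which account $j$ was last rebalanced. The definition of $Z$ gives $\mu^{m+1}\le\chi^m$ and $s^m\ge0$, and $s^m>0$ only if $\mu^{m+1}=\chi^m$.

All earlier prices are at most $\chi^m$, so $R/\chi^m\le G$. Hence
$$0\le s^m\le\max\{u^m,0\}\le\ell .$$
After rebalancing, the active accounts hold utility $(G+Z)/2=G-u^m+s^m$. Rebalancing preserves $R_j+\mu^{m+1}G_j$. Therefore, after episode $t$,
$$\sum_jG_j=H-\sum_{m\le t}(u^m-s^m),\qquad\sum_jR_j=\mu_0H+\sum_{m\le t}\mu^{m+1}(u^m-s^m).\tag{1}$$

(a) The first quantity in (1) is positive. Also, $\log_2(1+x)\ge x$ on $[0,1]$ gives $\sum_{m\le t}s^m\le\ell\log_2(\chi^{t+1}/\mu_0)$.

(b) The second quantity in (1) is positive, and $\mu^{m+1}s^m=\chi^ms^m=\ell(\chi^{m+1}-\chi^m)$. Hence $\sum_{m\le t}\mu^{m+1}u^m\ge\ell\chi^{t+1}-\mu_0(\ell+H)$. Finally, $\mu_0(\ell+H)\le2H/k$.

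(c) Suppose an account was last rebalanced at price $v$ and is now rebalanced at $v'$. Its product $R_jG_j$ is multiplied by $(v+v')^2/(4vv')$, and
$$\ln\frac{(v+v')^2}{4vv'}=-\ln\Big(1-\Big(\frac{v-v'}{v+v'}\Big)^2\Big)\ge\frac{\rho(v,v')^2}4 .$$
The product starts at $\mu_0H^2/(J+1)^2$. Since $s^m-u^m\le H$, (1) gives $G_j\le H(M+1)$. After episode $t$, the product is therefore at most $\chi^tH^2(M+1)^2$. Take logarithms and use $J\le M$. ∎

## Appendix B. Proofs of Theorem 6 and Corollary 7

Let $X_t=\|\chi^{t+1}\|_1$ and $K=4k(M+1)$. Define $\kappa^m=\min\{1,H/(\gamma\|\mu^m\|_1)\}$, with $\kappa^m=1$ if $\gamma=0$.

**Lemma 11 (Correlation bound).** Suppose $\chi_i^t\le K\mu_0$ for all $i$. Then every sequence $c$ in $\mathbb R^k$ satisfies
$$\sum_{m\le t}\langle\kappa^m\mu^m,c^m\rangle\le\Gamma\sigma(c)\min\{X_t,H/\gamma\}.$$
With $(1-\kappa^m)\mu^m$ or $\mu^m$ in place of $\kappa^m\mu^m$, the sum is at most $\Gamma\sigma(c)X_t$.

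*Proof.* Let $\mathcal I_j$ consist of the nonempty sets $\{n2^j+1,\dots,(n+1)2^j\}\cap[t]$. Thus $\mathcal I_0$ consists of singletons and $\mathcal I_J=\{[t]\}$. For $P\in\mathcal I_j$, let
$$\omega(P)=\max_i\max_{m,n\in P}\rho(\mu_i^m,\mu_i^n).$$

*Step 1: oscillation on each scale.* Call $((n-1)2^l+1,\,n2^l+1)$ a step of level $l$. Let $e_l(P)$ be the largest $\rho$-increment of any coordinate over a level-$l$ step with both ends in $P$, or $0$ if there is no such step. The hypothesis and Lemma 4(c) give $\sum_{P\in\mathcal I_j}e_l(P)^2\le4k\Lambda$.

By binary expansion, each point of $P$ is reached from its first point using at most one step of each level $l<j$. Hence $\omega(P)\le2\sum_{l<j}e_l(P)$. Minkowski's inequality gives
$$\Big(\sum_{P\in\mathcal I_j}\omega(P)^2\Big)^{1/2}\le4j\sqrt{k\Lambda}.\tag{2}$$

*Step 2: the three weight sequences.* Let $m,n\in P$ and $\omega=\omega(P)$. Then $\mu^n\ge(1-\omega)\mu^m$ and $\kappa^n\ge(1-\omega)\kappa^m$, and the same holds with $m,n$ exchanged. Consequently,
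$$\kappa^m\mu^m-\kappa^n\mu^n\le2\omega\kappa^m\mu^m,$$
$$(1-\kappa^m)\mu^m-(1-\kappa^n)\mu^n=(\kappa^n-\kappa^m)\mu^m+(1-\kappa^n)(\mu^m-\mu^n)\le2\omega\mu^m .$$
Let $v$ be any of the three weight sequences. Set $S=\min\{X_t,H/\gamma\}$ for $v=\kappa\mu$, and $S=X_t$ otherwise. Write $\underline v_I$ for the entrywise minimum of $v$ over $I$. In all three cases, $\|v^m\|_1\le S$, and $\|v^m-\underline v_P\|_1\le2S\omega(P)$ for $m\in P$.

*Step 3: expansion with nonnegative coefficients.* Let $P(I)\in\mathcal I_j$ be the parent of $I\in\mathcal I_{j-1}$. Telescoping along the intervals that contain each $m$ gives
$$\sum_{m\le t}\langle v^m,c^m\rangle=\langle\underline v_{[t]},c([t])\rangle+\sum_{j=1}^J\sum_{I\in\mathcal I_{j-1}}\langle\underline v_I-\underline v_{P(I)},c(I)\rangle .$$
Each vector $\underline v_I-\underline v_{P(I)}$ is nonnegative, so its term is at most $2S\omega(P(I))\,|c(I)|_+$. Each parent has at most two children. By Cauchy–Schwarz and (2), the total is at most
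$$S\sigma(c)\Big(1+\sum_{j=1}^J8\sqrt2\,j\sqrt{k\Lambda}\Big)\le\Gamma S\sigma(c).\qquad∎$$

**Proof of Theorem 6.** Let $\xi^m=\hat c^m-c^m(\pi^m)$. Each $\xi_i^m$ is a martingale difference whose conditional range has length at most $H$. The same is true of $(\mu_i^m/\chi_i^m)\xi_i^m$.

By the maximal Azuma–Hoeffding inequality, all partial sums of these $2k$ sequences lie in $[-A,A]$, except with probability $4ke^{-2\Lambda}\le p/2$. We work on this event and the event in (P). Since $\chi_i^m$ is nondecreasing, summation by parts gives
$$\Big|\sum_{m\le t}\mu_i^m\xi_i^m\Big|\le2A\chi_i^{t+1}.\tag{3}$$

*Bounding the ceilings.* We show by induction that $\chi_i^t\le K\mu_0$ for all $i$ and all $t\le M+1$. This is clear for $t=1$. Suppose it holds for some $t\le M$. By Lemma 4(c) with $j=0$ and Cauchy–Schwarz,
$$\sum_{m\le t}|\mu_i^{m+1}-\mu_i^m|\,|\hat c_i^m|\le H\chi_i^{t+1}\sqrt{4M\Lambda}=2A\chi_i^{t+1}.$$
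Together with Lemma 4(b) and (3), this yields
$$\sum_{m\le t}\langle\mu^m,c^m(\pi^m)\rangle\ge(\ell-4A)X_t-2H.$$
The summands in (P) are nonnegative, so $\sum_{m\le t}[\mathcal D^m(\mu^m)-\mathcal L^m(\pi^m,\mu^m)]\le(1+X_t)E$. Since $E+4A\le\ell/4$,
$$\sum_{m\le t}\big[\mathcal D^m(\mu^m)-V_r^{\pi^m,m}\big]\le E+2H-\tfrac34\ell X_t.\tag{4}$$

On the other hand, $\mathcal D^m(\mu^m)\ge\mathcal L^m(\bar\nu^m,\mu^m)\ge-\langle\mu^m,\bar c^m\rangle$. By Lemma 11 and $\Gamma\bar\sigma\le\ell/4$, the left side of (4) is at least $-HM-\ell X_t/4$. Using $E\le HM$, we get $X_t\le4H(M+1)/\ell=K\mu_0$. This completes the induction.

*Constraint violation.* By Lemma 4(a),
$$\sum_{m\le t}c_i^m(\pi^m)\le A+H+\ell\log_2K\le\ell\log_2(2K).$$

*Dynamic regret.* For any $\nu$, the dual function is at least a convex combination of the Lagrangians of $\nu^m$ and $\bar\nu^m$. Thus
$$\mathcal D^m(\mu^m)\ge\kappa^m\big(V_r^{\nu^m,m}-\langle\mu^m,c^m(\nu^m)\rangle\big)+(1-\kappa^m)\big(\gamma\|\mu^m\|_1-\langle\mu^m,\bar c^m\rangle\big).$$
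If $\kappa^m<1$, then $\gamma\|\mu^m\|_1>H\ge V_r^{\nu^m,m}$. In all cases, therefore,
$$V_r^{\nu^m,m}\le\mathcal D^m(\mu^m)+\langle\kappa^m\mu^m,c^m(\nu^m)\rangle+\langle(1-\kappa^m)\mu^m,\bar c^m\rangle .$$
Sum over $m$, and apply (4) and Lemma 11 with $t=M$:
$$\operatorname{DR}(\nu)\le E+2H+\Gamma\sigma(\nu)\min\{X_M,H/\gamma\}-\tfrac12\ell X_M .$$
The last two terms total at most $(\Gamma\sigma(\nu)-\ell/2)\min\{X_M,H/\gamma\}$, which proves the claim. ∎

**Proof of Corollary 7.** For part 1, the tightened problem has margin $\gamma/2$, and its thresholds remain in $[0,H]^k$. Its violation is at most $V$, so the original violation at time $M$ is zero.

Given $\nu$, mix each $\nu^m$ with a policy of margin $\gamma$, giving the latter weight $\tau=V/(\gamma M)$. The tightened deficits of the mixture are at most $(1-\tau)c(\nu)$, so its square variation is at most $\sigma(\nu)$. Its total reward is lower by at most $\tau HM=HV/\gamma$. Apply Theorem 6 to the mixture.

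For part 2, replace $\nu^m$ by the uniform mixture of the policies that $\nu$ uses in episodes with the same CMDP and threshold. This preserves total reward and total deficit. The deficit on each $C$ is now $|C|/M$ times the total, so it is nonpositive. Apply part 2 of Lemma 1 with $q_C\le H|C|$, and then Theorem 6. ∎

## Appendix C. Primal algorithm and proof of Lemma 5

### Layered regression

A regressor keeps $J$ data sets $\Psi_1,\dots,\Psi_J$, initially empty. Define
$$\Sigma_l=\tfrac1dI+\sum_{\Psi_l}zz^\top,\qquad\hat\vartheta_l=\Sigma_l^{-1}\sum_{\Psi_l}zy .$$
The *level* $l(z)$ is the largest $l\in\{0,\dots,J\}$ such that $\|z\|_{\Sigma_{l'}^{-1}}\le2^{-l'}$ for all $1\le l'\le l$. The prediction at $z$, with $l=l(z)$, is
$$U(z)=\begin{cases}1,&l=0,\\ \langle z,\hat\vartheta_l\rangle+\beta2^{-l},&l\ge1.\end{cases}$$
A new sample $(z,y)$ is added to $\Psi_{l(z)+1}$, or discarded if $l(z)=J$. We set $d'=d\log_2(1+M)$ and $\beta=2\sqrt{d'+\ln(1/p')}$.

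**Lemma 12.** Suppose a regressor receives $n\le M$ samples with $\|z_\tau\|_2\le1$, $y_\tau\in[0,1]$ and $\mathbb E[y_\tau\mid\text{past},z_\tau]=\langle z_\tau,\vartheta_\tau\rangle$. Suppose also that $\|\vartheta_\tau\|_2\le d$ and $\|\vartheta_\tau-\vartheta_{\tau'}\|_2\le\delta$ for all $\tau,\tau'$. Then
$$\sum_\tau2^{-l(z_\tau)}\le\sqrt{5Jd'n},$$
where each level is computed just before its sample is added. With probability at least $1-Jp'$, in every round $\tau$ and for every $z$ with $\langle z,\vartheta_\tau\rangle\in[0,1]$,
$$-\delta\sqrt{d'}\le U(z)-\langle z,\vartheta_\tau\rangle\le2\beta2^{-l(z)}+\delta\sqrt{d'} .$$

*Proof.* Each sample added to $\Psi_l$ multiplies $\det\Sigma_l$ by more than $1+4^{-l}$. By the trace bound, the determinant grows by a factor of at most $(1+M)^d$ in total. Hence $|\Psi_l|\le4^ld'$. It follows that $\sum_\tau4^{-l(z_\tau)}\le4Jd'+n4^{-J}\le5Jd'$, and Cauchy–Schwarz gives the first claim.

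Let $\varepsilon_s=y_s-\langle z_s,\vartheta_s\rangle$. Then
$$\Sigma_l(\hat\vartheta_l-\vartheta_\tau)=\sum_{s\in\Psi_l}z_s\varepsilon_s+\sum_{s\in\Psi_l}z_s\langle z_s,\vartheta_s-\vartheta_\tau\rangle-\vartheta_\tau/d .$$
We bound the three terms in the $\Sigma_l^{-1}$-norm.

Membership in $\Psi_l$ is decided before $y_s$ is seen, and $\varepsilon_s$ is conditionally $\frac12$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011) therefore applies. With probability at least $1-p'$, at all times, the squared norm of the first term is at most
$$\tfrac12\ln\Big(\sqrt{\det(d\Sigma_l)}\,/p'\Big)\le d'+\ln(1/p').$$
For any numbers $e_s$, we have $\|\sum_{s\in\Psi_l}z_se_s\|_{\Sigma_l^{-1}}\le\|e\|_2$. The second term is thus at most $\delta\sqrt{|\Psi_l|}\le\delta2^l\sqrt{d'}$. The third is at most $\sqrt d$.

For $l=l(z)\ge1$, multiplying by $\|z\|_{\Sigma_l^{-1}}\le2^{-l}$ gives $|\langle z,\hat\vartheta_l-\vartheta_\tau\rangle|\le\beta2^{-l}+\delta\sqrt{d'}$. The case $l(z)=0$ is immediate. ∎

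### Optimistic value iteration

Divide the episodes into epochs of length $W=\min\{M,\lceil(HM/B)^{2/3}\rceil\}$, with $W=M$ if $B=0$. In each epoch and for each step $h$, start fresh regressors $U_{0,h},\dots,U_{k,h}$ and $U_{\mathbb P,h}$. Use $p'=p/(4(k+2)HMJ)$.

In episode $m$, let $(\alpha_0,\dots,\alpha_k)=(1,\mu^m)/(1+\|\mu^m\|_1)$ and $\widehat V_{H+1}=0$. For $h=H,\dots,1$, set
$$z_h(x,a)=\frac1{\sqrt dH}\int\psi(x,a,x')\widehat V_{h+1}(x')\,dx',$$
$$\widehat Q_h=\operatorname{Proj}_{[0,H-h+1]}\Big(\sum_i\alpha_iU_{i,h}(\varphi)+H\,U_{\mathbb P,h}(z_h)\Big),\qquad\widehat V_h=\max_a\widehat Q_h .$$
The policy $\pi^m$ is greedy for $\widehat Q$. After the episode, give $U_{i,h}$ the sample $(\varphi,g_{i,h}^m)$, and give $U_{\mathbb P,h}$ the sample $(z_h,\widehat V_{h+1}(x_{h+1}^m)/H)$. Both are taken at the visited pair. As in Ding and Lavaei, the computation consists of ridge regressions and integrals of $\psi$ against value functions.

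**Proof of Lemma 5.** Let $f_h=\sum_i\alpha_ig_{i,h}^m\in[0,1]$. The $m$-th summand of (P) is the suboptimality of $\pi^m$ for the reward $f$.

Apply Lemma 12 to every regressor, with $\vartheta=\theta_{i,h}^m$ or $\vartheta=\sqrt d\,\theta_h^m$. The total failure probability is at most $p/4$. Since $f_h+\mathbb P_h^m\widehat V_{h+1}\in[0,H-h+1]$, the projection preserves the error bounds. In an epoch $\mathcal E$, we obtain
$$-\epsilon_h\le\widehat Q_h-f_h-\mathbb P_h^m\widehat V_{h+1}\le\epsilon_h+2\beta\big(2^{-l(\varphi)}+H2^{-l(z_h)}\big),\tag{5}$$
for constants $\epsilon_h\ge0$ with $\sum_h\epsilon_h\le H\sqrt{dd'}\,B_{\mathcal E}$. The regressors $U_{i,h}$ share the level $l(\varphi)$ because they receive the same features.

By backward induction, the lower bound in (5) shows that the optimal value for $f$ is at most $\widehat V_1(x_1)+\sum_h\epsilon_h$.

Next, $\widehat V_1(x_1)$ minus the value of $\pi^m$ equals the conditional expectation of the middle expression in (5), summed along the trajectory. That sum lies in $[-H^2,H^2]$. By Azuma–Hoeffding, replacing these expectations by their realizations costs at most $H^2\sqrt{2M\ln(4/p)}$, except with probability $p/4$.

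The upper bound in (5) and the first claim of Lemma 12 now give (P) with
$$E\le2HWB\sqrt{dd'}+4\beta H^2\lceil M/W\rceil\sqrt{5Jd'W}+H^2\sqrt{2M\ln(4/p)} .$$
For $B\le HM$, substituting $W$ proves the lemma. For $B>HM$, the trivial bound $E\le HM$ suffices. ∎

## Appendix D. Proofs of Theorems 8 and 9

### Martingale environments

Let $0<\eta\le\gamma\le1/2$, and let $w$ be a $\mathcal W$-valued martingale drawn in advance. Take one state, horizon $1$ and threshold $\frac12\mathbf 1$. The actions are as follows.

- An action $a\in\{\pm1\}^k$ has utility $\frac12\mathbf 1-\eta a$ and reward $\frac12+\frac\eta{2\gamma}\langle w^m,a\rangle$.
- One further action has utility $(\frac12+\gamma)\mathbf 1$ and reward $0$.

Give these actions the features $(1,a,0)/\sqrt{k+1}$ and $(0,\dots,0,1)$, respectively. Then Assumption 2 holds in dimension $k+2$, the margin is $\gamma$, and
$$B_\Delta=\frac{\eta\sqrt{k+1}}{2\gamma}\sum_{m\ge2}\|w^m-w^{m-1}\|_2.\tag{6}$$

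**Lemma 13.** Every sequence $c$ with values in $[-\eta,\eta]^k$ is the deficit sequence of a comparator with total reward $\frac M2+\frac1{2\gamma}\sum_m\langle w^m,c^m\rangle$. Every algorithm, even one shown $w^m$ before episode $m$, has expected total reward at most $\frac M2+\frac1{2\gamma}\mathbb E\operatorname{CV}(M)$.

*Proof.* For the first claim, draw $a\in\{\pm1\}^k$ with mean $c^m/\eta$.

For the second, every action, and hence every policy, satisfies $V_r^{\pi,m}\le\frac12+\frac1{2\gamma}\langle w^m,c^m(\pi)\rangle$. The deficit $c^m(\pi^m)$ depends only on $w^1,\dots,w^m$ and independent randomness. The martingale property gives
$$\mathbb E\sum_m\langle w^m,c^m(\pi^m)\rangle=\mathbb E\Big\langle w^M,\sum_mc^m(\pi^m)\Big\rangle\le\mathbb E\operatorname{CV}(M).\qquad∎$$

**Proof of Theorem 8.** Take $k=1$ and $w^1=1/2$. Between the two halves of $I_j$, let $w$ move by $\pm\epsilon_j$ with a fair independent sign, where $\epsilon_j=q_j/(8\|q\|_2)$. It is constant elsewhere. Freeze it once $|w-1/2|\ge1/4$.

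This is a martingale in $[0,1]$. By Kolmogorov's inequality, it is frozen with probability at most $16\sum_j\epsilon_j^2=1/4$. Equation (6) gives the bound on $B_\Delta$.

If $w$ moves in $I_j$, let $\nu$ have deficit $2q_j/|I_j|$ per episode in the half where $w$ is larger, and the opposite deficit in the other half. Give it zero deficit elsewhere. Part 2 of Lemma 1 bounds $\sigma(\nu)$. An interval cuts at most two of the $I_j$, so $Q(\nu)\le2\|q\|_\infty$.

The sum $\sum_mw^mc^m(\nu^m)$ is always nonnegative. If the martingale is never frozen, it equals $\sum_jq_j\epsilon_j=\|q\|_2/8$. Its expectation is therefore at least $3\|q\|_2/32\ge\|q\|_2/11$. Apply Lemma 13. ∎

### Proof of Theorem 9

*Upper bound.* Apply Theorem 6 and Lemma 5 with $p=1/M$ and the smallest admissible $\ell$. The failure event contributes at most $H$ to each expectation. Part 1 of Lemma 1 gives the bound involving $\sqrt{MQ}$.

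For the other bound, let $Q>0$ and $\nu\in\Pi_Q$. Split $[M]$ into $N=\lceil M/L\rceil$ blocks of length at most $L$. For episodes $m,n$ in a block $C$, a Markov policy $\pi$ and $0\le i\le k$, the Bellman equations give
$$V_{g_i}^{\pi,m}-V_{g_i}^{\pi,n}=\mathbb E_{\pi,\mathbb P^m}\sum_h\big[g_{i,h}^m-g_{i,h}^n+(\mathbb P_h^m-\mathbb P_h^n)V_{g_i,h+1}^{\pi,n}\big](x_h,a_h),$$
where $V_{g_i,h+1}^{\pi,n}$ is the value from step $h+1$ onward. By Assumption 2, the difference is at most $\sqrt dHB_C$ in absolute value. The same holds for mixtures.

Let $\nu'$ play, throughout each block $C$, the uniform mixture of $(\nu^n)_{n\in C}$. Let $\tilde c$ be obtained by averaging $c(\nu)$ over each block, and put $\varepsilon=\sqrt dH(L-1)B$. The preceding estimate shows that the total rewards of $\nu$ and $\nu'$ differ by at most $\varepsilon$. It also gives $\sum_m\|c^m(\nu'^m)-\tilde c^m\|_\infty\le\varepsilon$. Hence $\sigma(\nu')\le\sigma(\tilde c)+\varepsilon$.

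To bound $\sigma(\tilde c)$, consider a family of disjoint intervals.

- An interval $I$ inside a block $C$ has $|\tilde c(I)|_+\le Q|I|/|C|$. The squares of these terms total at most $NQ^2$.
- Fewer than $N$ intervals cross a block boundary. Each consists of consecutive whole blocks and at most two partial ones, so $|\tilde c(I)|_+\le3Q$.

Thus $\sigma(\tilde c)\le Q\sqrt{10N}$. Choose $L=\lceil(MQ^2/B^2)^{1/3}\rceil\le M$. Then $\varepsilon$ and $Q\sqrt N$ are both $O((BMQ^2)^{1/3})$. Applying Theorem 6 to $\nu'$ finishes the upper bound. The blocks appear only in the analysis, so the algorithm does not depend on $Q$.

*Statistical lower bound.* Besbes, Gur, and Zeevi (2014, Theorem 1) show the following. For two Bernoulli arms whose means have total sup-norm variation at most $v\in[1/2,M/2]$, every algorithm has worst-case expected dynamic regret $\Omega(v^{1/3}M^{2/3})$.

Embed this bandit with horizon $2$ and states $\{0,1\}$. The first action selects an arm, its outcome is the next state, and the second step pays a reward equal to that state. Let all utilities and thresholds equal $1$, so that every policy has margin $1$. Here $d=8$ and $B_\Delta\le2v$. Taking $v=B/2$ gives
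$$\mathfrak R(B,\Pi)=\Omega(B^{1/3}M^{2/3})\tag{7}$$
for every $\Pi$ that contains all per-episode feasible sequences.

*Borrowing lower bound.* If $Q<2$, then (7) suffices. Otherwise, set
$$N=\big\lfloor\min\{M/Q,\,(BM/Q)^{2/3}\}\big\rfloor\in[1,M/2],\qquad n=\lfloor M/(2N)\rfloor\ge M/(4N).$$
Apply Theorem 8 with margin $1/2$, with $N$ intervals of length $2n$, and with $q_j=Q/8$ and $\eta=Q/(8n)$. Repeat the constraint $k$ times.

These choices are admissible because $\eta\le NQ/(2M)\le1/2$ and $B_\Delta\le\eta\sqrt N/4\le N^{3/2}Q/(8M)\le B$. The comparator lies in $\Pi_Q$ and has total deficit zero. Finally,
$$\mathbb E\operatorname{DR}(\nu)+\mathbb E\operatorname{CV}(M)\ge\frac{Q\sqrt N}{88}\ge\frac{\min\{\sqrt{MQ},\,(BMQ^2)^{1/3}\}}{88\sqrt2}.$$
Together with (7), this proves the theorem. ∎

## Appendix E. Proof of Theorem 10

Martingale increments are orthogonal. Hence every $\mathcal W$-valued martingale with at most $M$ increments satisfies
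$$\mathbb E\sum_m\|w^{m+1}-w^m\|_2^2\le1,\qquad\mathbb E\sum_m\|w^{m+1}-w^m\|_2\le\sqrt M.\tag{8}$$
The same bounds hold conditionally for the increments after a stopping time. Let $\mathcal U=\frac HM\mathbb Z^k\cap[-H,H]^k$.

**Lemma 14.** There is a deterministic rule $w^m=w^m(u^1,\dots,u^{m-1})\in\mathcal W$ such that, for all $u\in\mathcal U^M$,
$$\sup_{c\in\mathcal C}\sum_m\langle w^m,c^m\rangle+\Big|\sum_mu^m\Big|_+-\sum_m\langle w^m,u^m\rangle\le\operatorname{mw}(\mathcal C)+H\sqrt{kM}.$$

*Proof.* The rules form a compact convex subset of a Euclidean space. The left side is convex and continuous in the rule, and $\mathcal U^M$ is finite. By the minimax theorem, it suffices to find, for each distribution of $u$, a rule that satisfies the bound in expectation.

Let $w^\star(u)\in\mathcal W$ satisfy $\langle w^\star,\sum_mu^m\rangle=|\sum_mu^m|_+$. Set $w^m=\mathbb E[w^\star\mid u^1,\dots,u^{m-1}]$ for $m\le M+1$. This is a martingale, so the first term has expectation at most $\operatorname{mw}(\mathcal C)$.

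Since $\mathbb E\langle w^\star,u^m\rangle=\mathbb E\langle w^{m+1},u^m\rangle$, the other two terms together have expectation $\mathbb E\sum_m\langle w^{m+1}-w^m,u^m\rangle$. By (8), this is at most $H\sqrt{kM}$. ∎

**Proof of part 1.** Let
$$F=2E+\operatorname{mw}(\mathcal C)+H\sqrt{kM}+H+2A,$$
and let $u^m$ be $\hat c^m$ rounded to $\mathcal U$. The algorithm runs in phases $e=0,1,\dots$.

At the start of a phase, take a fresh copy of the rule in Lemma 14 and feed it one zero for each earlier episode. During the phase, feed it $u^m$ and use the multiplier $\mu^m=2^ew^m$. The phase is completed as soon as its interval $I$ satisfies $|u(I)|_+\ge3F$. The primal step runs without interruption across phases.

As in Appendix B, with probability at least $1-p$, (P) holds and all partial sums of $\xi_i^m$ and $\langle w^m,\xi^m\rangle$ lie in $[-A,A]$.

Fix $\nu\in\Pi(\mathcal C)$, with $c(\nu)\le c\in\mathcal C$. For phase $e$ with interval $I$, apply Lemma 14 to its inputs padded with zeros on both sides. The restriction of $c$ to $I$ belongs to $\mathcal C$. Accounting for rounding and noise, we get
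$$\sum_{m\in I}\langle w^m,c^m(\nu^m)-c^m(\pi^m)\rangle\le\operatorname{mw}(\mathcal C)+H\sqrt{kM}+H+2A-|u(I)|_+ .$$
By (P), the Lagrangian regret on $I$ is at most $(1+2^e)E\le2^{e+1}E$. Therefore
$$\sum_{m\in I}\big(V_r^{\nu^m,m}-V_r^{\pi^m,m}\big)\le2^e\big(F-|u(I)|_+\big).$$
If $n$ phases are completed, summing gives
$$\operatorname{DR}(\nu)\le-2F(2^n-1)+2^nF=F(2-2^n)\le F .$$

Since $\Pi(\mathcal C)$ is nonempty and $\operatorname{DR}(\nu)\ge-HM$, we also get $2^n\le M+2$. On any prefix of a phase, each coordinate of the sum of the $u^m$ is at most $3F+H$. Hence, for all $t$,
$$\operatorname{CV}(t)\le(n+1)(3F+H)+H+A=O(F\log M).\qquad∎$$

**Proof of part 2.** We have $0\in\mathcal C$, so $\Pi(\mathcal C)$ contains all per-episode feasible sequences. The upper bound follows from part 1 and Lemma 5 with $p=1/M$. The lower bound (7) also applies.

It remains to prove the lower bound in terms of $\operatorname{mw}(\mathcal C)$. Take a martingale $w$ that attains it within $H$. Cut its path each time the $\ell_2$ length traveled since the previous cut exceeds $2\sqrt M$, and freeze it at the $J$-th cut.

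By (8) and Markov's inequality, each further cut occurs with conditional probability at most $1/2$. Freezing therefore has probability at most $2^{-J}\le1/M$. Since $\sup_{c\in\mathcal C}\sum_m\langle w^m,c^m\rangle\in[0,HM]$, its expectation under the frozen martingale is at least $\operatorname{mw}(\mathcal C)-2H$. The frozen path has length at most $J(2\sqrt M+\sqrt2)\le3J\sqrt M$.

Use this martingale in the environment of Appendix D, with $\eta$ and the margin both equal to $1/2$. By (6), $B_\Delta\le3J\sqrt{kM}\le B$. For every $c\in\mathcal C$, the sequence $c/(2H)$ belongs to $\mathcal C$ and has entries in $[-\frac12,\frac12]$. Lemma 13 then shows that every algorithm satisfies
$$\mathbb E\sup_{\nu\in\Pi(\mathcal C)}\operatorname{DR}(\nu)+\mathbb E\operatorname{CV}(M)\ge\frac{\operatorname{mw}(\mathcal C)}{2H}-1 .$$
Combining this with (7) completes the proof. ∎
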